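# The Boundary Term in the Expected Length of the Minimal Matching of Uniform Random Points

Claude

*Autonomous unpublished manuscript*

**Abstract:** The shortest matching of $M$ independent uniform points in a domain of $\mathbb R^m$ has expected length of order $M^{1-1/m}$. Earlier work bounds the error in this law but does not determine it. We prove that, for every $m\ge2$ and every bounded connected domain with Lipschitz boundary, the next term has order $M^{1-2/m}$. At fixed volume it is proportional to the surface area, with a universal and strictly positive coefficient. In the plane, the expected length minus its leading term therefore converges to a universal multiple of the perimeter.

The main tool is a bound on the number of long alternating paths along which the minimal matchings of two restrictions of one Poisson process can differ. It is obtained from the Hilbert transform of the length difference accumulated along each path.

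**Keywords:** minimal matching, boundary, asymptotics, Beardwood–Halton–Hammersley theorem

## 1 INTRODUCTION

Let $X_1,\dots,X_M$ be independent and uniformly distributed on a bounded open set $\mathcal C\subset\mathbb R^m$, $m\ge 2$. Join the points in $\lfloor M/2\rfloor$ disjoint pairs so that the total Euclidean length is as small as possible, and call this length $L_M$. The question is how the boundary of $\mathcal C$ enters $E[L_M]$.

The first order is classical. The theorem of Beardwood, Halton and Hammersley [3], in its version for matchings [16, 21], gives a constant $\beta_m>0$ with

$$M^{1/m-1}E[L_M]\to\beta_m\lambda(\mathcal C)^{1/m},\tag{1}$$

where $\lambda$ is the Lebesgue measure. For nearest neighbor distances, Liitiäinen, Corona and Lendasse [12] went one order beyond the corresponding limit and found a surface integral, which they computed by linearizing the boundary. Their argument rests on an explicit local formula for the law of the distance. A minimal matching has no such formula, and a change near the boundary may rearrange it arbitrarily far away. We show that it nevertheless has an expansion of the same form.

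The error in (1) has been studied by Alexander [2], Redmond and Yukich [17], and Koo and Lee [9]. On the cube, these works give $E[L_M]=\beta_mM^{1-1/m}+O(M^{1-2/m})$. For spanning trees and travelling salesman tours on Poisson points in a square, Jaillet [8] and Rhee [18] proved lower bounds of the order of this remainder. Numerical work on matchings avoids the effect by using periodic boundary conditions [6]. Recently Feng [4] bounded the variance for planar matchings by parity arguments, and Su [20] proved a planar central limit theorem, in which the mean cost of cutting the domain is removed by centering. To our knowledge, the existence of a second coefficient for the minimal matching was not known for any domain.

The central step shows that few alternating paths cross a large spherical shell. Optimality forces the Hilbert transform of the accumulated length difference along such a path to be of moderate size at most places. But this transform depends on the position of a single vertex with a large coefficient. The vertex is thus confined to a thin set, which a Poisson point is unlikely to occupy. Playing a surface bound against local changes of the randomness is an idea of Aizenman and Wehr [1], and Newman and Stein [15] used local changes to restrict domain walls in spin glasses. The last step is related to the conflict between rigidity and tolerance in point processes [5]. Our treatment of parity in the plane adapts a gauge symmetry argument for spin glasses [14].

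Section 2 states the result. Section 3 contains the geometric lemmas and Section 4 the estimates for matchings. The proof is completed in Section 5.

## 2 MAIN RESULTS

### 2.1 Basic Definitions

We write $B(x,r)$ for an open ball, $S$ for surface measure, $\#$ for cardinality and $\oplus$ for symmetric difference. A finite set is even or odd according to its cardinality. The letter $c$ denotes constants that depend only on $m$ and $\mathcal C$ and may change from line to line.

For a finite set $Y$, let $L(Y)$ be the length of a minimal matching of $Y$. One point is left unmatched if $Y$ is odd. A *chain* $F$ is a finite list of line segments. Its total length is $|F|$, and $\operatorname{end}F$ is the even set of points that are endpoints of an odd number of its segments. Subdividing segments changes neither quantity. Splitting a chain into trails and using the triangle inequality gives

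$$L(\operatorname{end}F)\le|F|.\tag{2}$$

For odd $Y$ we have

$$L(Y)=\min_{x\in\mathbb R^m}L(Y\oplus\{x\}),\tag{3}$$

and the minimum is attained at a point of $Y$. Indeed, if $x\notin Y$, deleting the edge at $x$ leaves a matching of $Y$. It follows from (2) and (3) that, for every $Y$, every even $D$ and every $x$,

$$|L(Y\oplus D)-L(Y)|\le L(D),\qquad |L(Y\oplus\{x\})-L(Y)|\le\operatorname{diam}(Y\cup\{x\}).\tag{4}$$

We also use the standard bound [21], valid in every dimension $m\ge1$,

$$L(D)\le cr(\#D)^{1-1/m}\qquad\text{for }D\subset B(x,r).\tag{5}$$

Let $\mathcal P$ be a Poisson process of unit intensity on $\mathbb R^m$. Almost surely every finite subset of $\mathcal P$ has a unique minimal matching, because different edge sets give different real analytic functions on the connected space of configurations of distinct points. For a bounded Borel set $A$, the minimal matching of $\mathcal P\cap A$ is denoted by $\sigma_A$.

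### 2.2 Expansion of the Matching Length

Only one assumption on the domain is needed.

**A1)** $\mathcal C\subset\mathbb R^m$, $m\ge2$, is nonempty, bounded, open and connected. Near each boundary point it is, in suitable orthonormal coordinates, the region below the graph of a Lipschitz function.

**Theorem 1.** *For each $m\ge2$ there is a constant $\gamma_m>0$ with the following property. If $\mathcal C$ satisfies (A1) and the points are independent and uniform on $\mathcal C$, then as $M\to\infty$,*

$$E[L_M]=\beta_m\lambda(\mathcal C)^{1/m}M^{1-1/m}+\gamma_m\,S(\partial\mathcal C)\Big(\frac{M}{\lambda(\mathcal C)}\Big)^{1-2/m}+o(M^{1-2/m}).\tag{6}$$

*The same expansion holds when the number of points is Poisson with mean $M$.*

The theorem covers smooth domains, convex bodies and domains with holes. It is restricted to uniform samples and to the first power of the edge lengths. The proof gives no rate for the remainder and no closed form for $\gamma_m$; none is known for $\beta_m$ either.

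**Example 1.** *For a planar domain of unit area satisfying (A1), $E[L_M]-\beta_2\sqrt M$ converges to $\gamma_2$ times the perimeter. The limit is $4\gamma_2$ for the square and $2\sqrt\pi\,\gamma_2$ for the disc. It is the same along even and odd $M$.*

**Example 2.** *For $m=3$ and unit volume, the correction is $6\gamma_3M^{1/3}$ for the cube and $(36\pi)^{1/3}\gamma_3M^{1/3}$ for the ball. In any dimension $m\ge 2$, a set that satisfies (A1) and is not a ball has, for all large $M$, a strictly larger $E[L_M]$ than the ball of the same volume. This follows from the isoperimetric inequality and $\gamma_m>0$.*

## 3 PROPERTIES OF THE SET $\mathcal C$

From now on (A1) is assumed, $R$ is large, and $U=R\mathcal C$.

### 3.1 Covering the Boundary

**Lemma 1.** *The following statements hold.*

*(a) For $1\le r\le R$, the set $\partial U$ is covered by $c(R/r)^{m-1}$ balls of radius $r$.*

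*(b) If $D\subset\partial U$ is finite, nonempty and of diameter at most $\rho$, then*
$$L(D)\le c\rho(\#D)^{(m-2)/(m-1)}\le c(\rho^{m-1}+\#D).$$
*The same holds for subsets of a union of two spheres, with $c$ depending only on $m$.*

*(c) Every point of $\bar U$ is within distance $c$ of a unit lattice cube contained in $U$.*

*Proof.* The set $\partial U$ is covered by a bounded number of graphs with bounded Lipschitz constants, and so is a sphere. This gives (a). For (b), distribute the points among the graphs, project to $\mathbb R^{m-1}$, apply (5) there, and lift the matchings. The boundedly many remaining points cost at most $c\rho$. The second inequality is Young's inequality. Part (c) follows from the uniform interior cone condition of a Lipschitz domain. □

### 3.2 Linearization of the Boundary

Fix $\ell>0$ and let $Z_0=[0,\ell]^m$. We say that open sets $W_j$ *flatten* to a half-space $\mathcal H$ if the following holds in some orthonormal coordinates. We have $\mathcal H=\{z_m<g(z')\}$ with $g$ affine, and on each bounded set $W_j$ eventually agrees with $\{z_m<g_j(z')\}$, where the $g_j$ are continuous and converge locally uniformly to $g$. Call $\mathcal H$ *generic* if $\partial\mathcal H$ either misses $Z_0$ or meets its interior.

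Let $d\vartheta$ be the Haar probability measure on rotations, and put $\mathcal H_t=\{z_1<t\}$.

**Lemma 2.** *Let $(\phi_T)$ be a countable, uniformly bounded family of functions of an open set $W$, measurable along rigid motions of $W$. Suppose that $\phi_T(W)=0$ when $\partial W\cap Z_0=\emptyset$, and that $\sup_T|\phi_T(W_j)-\phi_T(\mathcal H)|\to0$ whenever $W_j$ flattens to a generic $\mathcal H$. Then, as $R\to\infty$,*

$$\sup_T\Big|R^{1-m}\iint\phi_T(\vartheta U-x)\,dx\,d\vartheta-S(\partial\mathcal C)\iint\phi_T(\vartheta\mathcal H_t)\,dt\,d\vartheta\Big|\to0.$$

*Proof.* Consider first the identity rotation. Take a continuous partition of unity near $\partial\mathcal C$, subordinate to the graph neighborhoods in (A1). Let $\chi$ be one of its members, with graph function $f$. In $\int\chi(x/R)\phi_T(U-x)\,dx$, substitute

$$x=R(y',f(y'))+se_m,\qquad dx=R^{m-1}dy'\,ds.$$

The integrand vanishes unless $|s|\le c\ell$. At almost every $y'$ the function $f$ is differentiable, and then $U-x$ flattens to

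$$\{z:\langle z,\mathbf n\rangle<t\},\qquad t=-s\big(1+\|\nabla f(y')\|^2\big)^{-1/2},$$

where $\mathbf n$ is the outer normal. This half-space is generic for almost every $s$. By dominated convergence, and after summing over $\chi$, uniformly in $T$,

$$R^{1-m}\int\phi_T(U-x)\,dx=\int_{\partial\mathcal C}\int_{\mathbb R}\phi_T(\{\langle z,\mathbf n(y)\rangle<t\})\,dt\,dS(y)+o(1).$$

Apply this to $\vartheta\mathcal C$ and integrate over $\vartheta$. Both sides are uniformly bounded by Lemma 1(a), and $\vartheta\mathbf n(y)$ is uniform on the sphere. □

## 4 AUXILIARY RESULTS FOR MATCHINGS

### 4.1 Exchanging Pieces of Edges

**Lemma 3.** *Let $\sigma$ be a minimal matching of $Y$. Let the chain $F$ consist of non-overlapping pieces of edges of $\sigma$, of total length $f_+$, and of further segments of total length $f_-$. Then*

$$f_+-f_-\le L(Y)-L(Y\oplus\operatorname{end}F)\le L(\operatorname{end}F).$$

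*Proof.* Remove the pieces from $\sigma$ and add the further segments. The new chain has length $L(Y)-f_++f_-$. Its end set is $Y'\oplus\operatorname{end}F$, where $Y'$ is the set of points matched by $\sigma$. Now use (2), (3) and (4). □

**Lemma 4.** *There is an integer $c_0$, depending only on $m$, such that for every $K>0$ a closed ball of radius $K$ meets at most $c_0$ edges of length at least $K$ of any minimal matching.*

*Proof.* Suppose there are $n$ such edges. On each choose a piece of length $K$ that meets the ball. Lemma 3 and (5) give $nK\le cK(2n)^{1-1/m}$. □

### 4.2 Long Alternating Paths

The components of the graph $\sigma_A\oplus\sigma_B$ are paths and cycles whose edges belong alternately to the two matchings. We regard them as parametrized polygonal curves. A *crossing* of the shell $\{r<\|y-x\|<2r\}$ is a subarc of one of them that starts on the inner sphere, ends on the outer sphere, and otherwise lies in the shell. Distinct crossings do not overlap as parametrized arcs. Let $N(x,r)$ be their number, which is finite.

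The next theorem is the main estimate of the paper. It requires nothing of the shapes of $A$ and $B$.

**Theorem 2.** *Let $m\geq2$. There are $c$ and $r_0$, depending only on $m$, such that for all bounded Borel sets $A,B$, all $x$ and all $r\ge r_0$,*

$$E[N(x,r)]\le c\,r^{m-1}(\log r)^{-1/(8m+8)}.$$

*Proof.* Take $x=0$ and write $N=N(0,r)$. Set

$$K=(\log r)^{1/(8m+8)},\qquad J=\lfloor r/(5K)\rfloor,\qquad t_i=r+5Ki\quad(0\le i\le J).$$

Count length positively on $\sigma_A$ and negatively on $\sigma_B$. For a crossing $\pi$, let $s_i^\pi$ be its signed length up to its first visit to the sphere of radius $t_i$.

Fix $i$ and form a chain from these initial parts of all crossings with $s_i^\pi>0$. Its end set has at most $2N$ points and lies on two spheres. Apply Lemma 3 to $\sigma_A$, and then Lemma 1(b). Treating the crossings with $s_i^\pi<0$ in the same way with $\sigma_B$, we obtain

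$$\sum_\pi|s_i^\pi|\le c(r^{m-1}+N).\tag{7}$$

For integers $0\le j<J/2$, define

$$H_j^\pi=\sum_{i=0}^J\frac{s_i^\pi}{i-j-1/2}.$$

There are at least $NJ/2$ pairs $(\pi,j)$. We cover them by three classes.

*Pairs with $|H_j^\pi|>K$.* The discrete Hilbert transform is of weak type $(1,1)$ [7], that is,

$$\#\Big\{j:\Big|\sum_{i\ne j}\frac{s_i}{i-j}\Big|>K\Big\}\le \frac cK\sum_i|s_i|.$$

Our kernel differs from this one by a summable sequence, so it obeys the same bound. By (7), this class has at most $cJ(r^{m-1}+N)/K$ members.

*Pairs with a long edge.* Let $e$ be the edge on which $\pi$ first reaches the middle sphere, of radius $t_j+5K/2$. The pair belongs to this class if $e$, or an edge adjacent to $e$ in $\sigma_A\oplus\sigma_B$, has length at least $K$. That long edge comes within distance $K$ of the middle sphere. By Lemma 4 there are at most $c(r/K)^{m-1}$ such edges for each $j$. Each of them serves at most six crossings, since a segment meets a sphere at most twice. The class therefore has at most $cJ(r/K)^{m-1}$ members.

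*The remaining pairs.* Let $v$ be an endpoint of $e$, with partners $a$ in $\sigma_A$ and $b\neq a$ in $\sigma_B$. The edges $va$ and $vb$ are shorter than $K$, so both lie strictly between the spheres of radii $t_j$ and $t_{j+1}$. Hence $\pi$ traverses both of them after its first visit to the former sphere and before its first visit to the latter. Distinct pairs $(\pi,j)$ give distinct vertices $v$.

Put $\mathcal P'=\mathcal P\setminus\{v\}$. Removing $va$ from $\sigma_A$ leaves the minimal matching of $(\mathcal P'\cap A)\setminus\{a\}$, and similarly for $B$. Thus $(\mathcal P',a,b)$ determines the graph $\sigma_A\oplus\sigma_B$ with these two edges removed. Following that graph from $a$ and from $b$ to the boundary of the shell recovers the rest of $\pi$. Also, $\|a\|$ determines $j$. Consequently

$$s_i^\pi=\tilde s_i+g_{a,b}(v)\mathbf 1\{i>j\},\qquad g_{a,b}(v)=\|v-a\|-\|v-b\|,$$

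where the $\tilde s_i$ are functions of $(\mathcal P',a,b)$ alone. It follows that

$$H_j^\pi=h_j\big(g_{a,b}(v)-\psi(\mathcal P',a,b)\big),\qquad h_j=\sum_{i=j+1}^J\frac1{i-j-1/2}\ge\log\frac J2\ge\frac12\log r,$$

for a measurable function $\psi$. We set $\psi=0$ on triples for which the reconstruction fails. Since $|H_j^\pi|\le K$,

$$|g_{a,b}(v)-\psi(\mathcal P',a,b)|\le\delta:=2K/\log r.\tag{8}$$

This condition confines $v$ to a thin set. To see this, choose coordinates with $a=0$, $b=se_1$, $0<s\le2K$, and $v=(t,y)\in\mathbb R\times\mathbb R^{m-1}$. For $\|v\|\le K$,

$$\partial_tg_{a,b}=\int_{t-s}^t\frac{\|y\|^2\,du}{(u^2+\|y\|^2)^{3/2}}\ge\frac{s\|y\|^2}{27K^3}.$$

For fixed $y$, the values of $t$ for which $g_{a,b}$ is within $\delta$ of a given number therefore have measure at most

$$\min\Big\{2K,\frac{54\,\delta K^3}{s\|y\|^2}\Big\}\le cK^{3/2}(\delta/s)^{1/4}\|y\|^{-1/2}.$$

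Integrating over $\|y\|\le K$ bounds the volume of the admissible $v$ by $cK^m(\delta/s)^{1/4}$.

The Mecke formula [11] states that $E\sum_{v\in\mathcal P}f(v,\mathcal P\setminus\{v\})=\int E f(v,\mathcal P)\,dv$ for $f\ge0$. Apply it to (8), summing over all possible $a$ and $b$. The expected size of the third class is at most

$$cK^m\,E\sum_{\substack{a\ne b\in\mathcal P\\ \|a\|\le2r,\ \|a-b\|\le2K}}\Big(\frac{\delta}{\|a-b\|}\Big)^{1/4}\le c\,r^mK^{2m}(\log r)^{-1/4}.$$

Now add the three bounds. For large $r$ the term $cJN/K$ is at most $JN/4$ and can be absorbed. Dividing by $J\ge r/(10K)$ gives

$$E[N]\le c\,r^{m-1}\big(K^{-1}+K^{2m+1}(\log r)^{-1/4}\big)=2c\,r^{m-1}/K.\qquad\square$$

### 4.3 Parity Defects

Cutting alternating paths leaves unmatched points. In the plane, joining even two of them directly may cost as much as the whole boundary term, so a finer estimate is needed.

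Call a unit cube *fair* if it contains at most one point of $\mathcal P$. Its *mark* is that point, or an independent uniform point if the cube is empty. Disjoint cubes are fair independently, with probability $2/e$. A unit cube contains zero points and one point with equal probability. Hence, given which cubes are fair, their marks, and the process outside them, the indicators that the marks belong to $\mathcal P$ are independent fair bits.

For $\epsilon\ge0$ and a bounded Borel set $A\supset U$, let

$$\Delta_\epsilon(A)=\sup_D\big|L((\mathcal P\cap A)\oplus D)-L(\mathcal P\cap A)\big|.$$

Here $D$ ranges over even sets made up of at most $\epsilon R^{m-1}$ points of $\partial U$ and at most two further points of $\bar U$.

**Lemma 5.** *The nondecreasing function $\omega(\epsilon)=\limsup_{R\to\infty}\sup_AR^{1-m}E[\Delta_\epsilon(A)]$ tends to $0$ as $\epsilon\downarrow0$. In particular, $\omega(0)=0$.*

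*Proof.* For $m\ge3$, (4) and Lemma 1(b) give $\Delta_\epsilon\le c\epsilon^{(m-2)/(m-1)}R^{m-1}+cR$.

Let $m=2$ and fix $\eta>0$. Choose a rectifiable curve in $\bar{\mathcal C}$ that contains $\partial\mathcal C$ and passes within $\eta$ of every point of $\bar{\mathcal C}$. Dilate it by $R$, and take points $y_1,\dots,y_q$ on it at unit steps of arc length. Then $R/c\le q\le c_\eta R$. By Lemma 1(c), choose a unit lattice square in $U$ within distance $c$ of each $y_i$.

At least $R/c$ of these squares are distinct. The event that none is fair therefore has probability $o(1)$, and on it $\Delta_\epsilon\le cR$ by Lemma 1(b). We work off this event. Let $z_i$ be a mark of these squares that is nearest to $y_i$, and put

$$V=\sum_{i=1}^q(1+\|y_i-z_i\|)^2.$$

Consecutive squares are at bounded distance. So for $t\ge1$, the ball $B(y_i,ct)$ contains either all the squares or at least $t$ of them. Hence $\|y_i-z_i\|$ has an exponential tail, and $E[V]\le cq$.

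Condition on everything except the bits of the distinct marks $z_i$, and condition also on the parity of the sum of these bits. The sets $\{z_i\}\oplus\{z_{i+1}\}$ generate all even subsets of $\{z_1,\dots,z_q\}$. Thus $\mathcal P\cap A$ has the conditional law of

$$Y\oplus\bigoplus_{i:\zeta_i=1}\big(\{z_i\}\oplus\{z_{i+1}\}\big),$$

where $Y$ is fixed and the $\zeta_i$ are independent fair bits. Changing $\zeta_i$ changes $L$ by at most $\|z_i-z_{i+1}\|$, and the squares of these numbers sum to at most $cV$. By the bounded differences inequality [13], $L(\mathcal P\cap A)$ is conditionally sub-Gaussian about its mean, with variance proxy $cV$.

For every even $D'\subset\{z_1,\dots,z_q\}$, the set $(\mathcal P\cap A)\oplus D'$ has the same conditional law as $\mathcal P\cap A$. Put $k=\lfloor\epsilon R\rfloor+2$, and take $\epsilon$ so small that $k\le q$. At most $(eq/k)^k$ sets $D'$ have $\#D'\le k$. The maximal inequality for sub-Gaussian variables therefore bounds the conditional mean of

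$$\max_{\#D'\le k}\big|L((\mathcal P\cap A)\oplus D')-L(\mathcal P\cap A)\big|$$

by $c\sqrt{Vk\log(eq/k)}$.

Finally, given an admissible $D$, move each of its points to a nearest $y_i$ and cancel coinciding pairs. Then move each remaining $y_i$ to $z_i$. This produces one of the sets $D'$. By (4) and the Cauchy–Schwarz inequality, it changes $L$ by at most $k+2\eta R+\sqrt{kV}$. Hence

$$\omega(\epsilon)\le2\eta+c_\eta\sqrt{\epsilon\log(c_\eta/\epsilon)}.$$

Let $\epsilon\to0$ and then $\eta\to0$. □

If an even set $D$ has $n$ points on $\partial U$ and at most two further points in $\bar U$, then for $0<\epsilon\le1$,

$$\big|L((\mathcal P\cap A)\oplus D)-L(\mathcal P\cap A)\big|\le\Delta_\epsilon(A)+cn/\epsilon.\tag{9}$$

Indeed, when $n>\epsilon R^{m-1}$ we use (4) and $L(D)\le c(R^{m-1}+n)$.

We also need a variance bound on $U$. Parity arguments were used for this purpose on the square in [4].

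**Lemma 6.** $\operatorname{Var}L(\mathcal P\cap U)\le cR^m$.

*Proof.* Consider the unit lattice cubes contained in $U$. By Lemma 1(c) and connectedness, joining those at distance at most $c$ gives a connected graph. The vertices of a finite connected graph can be ordered so that consecutive ones are at graph distance at most three [19]. Let $I_1,\dots,I_q$ be such an ordering. Partition $U$ into Borel sets $U_i\supset I_i$ of bounded diameter, and expose $\mathcal P$ in these sets in order.

To estimate the $i$-th martingale difference, replace the $n_i$ points in $U_i$ by an independent copy with $n_i'$ points. If $n_i+n_i'$ is odd, also flip the bit of the first fair cube $I_j$ with $j>i$, if there is one. This flip preserves the law of the unexposed process.

By (4), $L$ changes by at most $c(n_i+n_i'+j-i)$ if $j$ exists, and by at most $c(n_i+n_i'+R)$ otherwise. The martingale difference is thus at most

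$$c\big(1+n_i+R(1-2/e)^{q-i}\big)$$

in absolute value. Summing second moments gives $c(R^m+R^2)$. □

### 4.4 Reduction to Boundary Cells

We now compare $\sigma_U$ with a stationary matching and localize the difference near $\partial U$. Fix a large $\ell$, take $R\ge\ell$ and an integer $T\ge\ell$, and set

$$\epsilon=(\log\ell)^{-1/(16m+16)},\qquad k=\epsilon\ell^{m-1}\ge1.$$

Take two grids of closed cubes, each uniformly shifted and rotated, independent of each other and of $\mathcal P$. The cubes of the first have side $T$ and are called *blocks*. Those of the second have side $\ell$ and are called *cells*.

Let $\tau$ be the union of the matchings $\sigma_Q$ over all blocks $Q$. Its law is invariant under rigid motions. Therefore the length of $\tau$ inside a Borel set $W$ satisfies

$$E|\tau\cap W|=\beta(T)\lambda(W),\qquad\beta(T)=T^{-m}E\,L(\mathcal P\cap[0,T]^m)\to\beta_m,\tag{10}$$

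where the limit is the Poisson form of (1) [21]. By Lemma 4, a ball $B(x,\rho)$ with $\rho\le cT$ meets at most $\#(\mathcal P\cap B(x,2\rho))+c$ edges of $\tau$. All moments of the number of edges meeting a fixed ball are thus bounded uniformly in $T$.

For a cube $Z$, put $Y(Z)=\operatorname{end}(\tau\cap Z)$. This set consists of the matched Poisson points in $Z$ and the points where $\tau$ crosses $\partial Z$. If $W$ is open and $\partial W$ meets $Z$, define

$$\Lambda(Z,W)=\min_DL\big((Y(Z)\cap W)\oplus D\big),\qquad\mu(Z,W)=\Lambda(Z,W)-|\tau\cap Z\cap W|.$$

The minimum is over $D\subset\partial W\cap Z$ with $\#D\le k$ for which the set being matched is even. If $\partial W$ misses $Z$, put $\mu(Z,W)=0$.

**Lemma 7.** *There is a bounded sequence $(\gamma_{\ell,T})_T$, independent of $\mathcal C$, such that as $R\to\infty$, uniformly in $T$,*

$$R^{1-m}E\sum_{\text{cells }Z}\mu(Z,U)=\gamma_{\ell,T}\,S(\partial\mathcal C)+o(1).$$

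*Proof.* Let $\phi_T(W)=E[\mu(Z_0,W)]$. By the invariance of $\tau$, the expected sum equals $\ell^{-m}\iint\phi_T(\vartheta U-x)\,dx\,d\vartheta$. It remains to check the hypotheses of Lemma 2. We have $|\mu(Z_0,W)|\le c\ell(\#Y(Z_0)+k)$, and the right side has second moment bounded uniformly in $T$.

Let $W_j$ flatten to a generic $\mathcal H$. If $\partial\mathcal H$ misses $Z_0$, then so does $\partial W_j$ eventually. Otherwise, the Hausdorff distance $d_j$ between $\partial W_j\cap Z_0$ and $\partial\mathcal H\cap Z_0$ tends to zero, and $Z_0\cap(W_j\oplus\mathcal H)$ lies in shrinking neighborhoods of $\partial\mathcal H$.

By stationarity, the intensity measure of $Y(Z_0)$ is at most Lebesgue measure plus $c$ times the surface measure of $\partial Z_0$. This measure gives no mass to $\partial\mathcal H$. So $Y(Z_0)\cap W_j=Y(Z_0)\cap\mathcal H$ with probability tending to one, uniformly in $T$. On that event, moving the points of $D$ shows that the two values of $\Lambda$ differ by at most $kd_j$. The complementary event is handled by the second moment bound, and the subtracted lengths by (10). □

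Call a cell a *boundary cell* if it meets $\partial U$, and put

$$\Sigma=|\tau\cap U|+\sum_Z\mu(Z,U)=\sum_{Z\text{ boundary cell}}\Lambda(Z,U)+\sum_{Z\subset U}|\tau\cap Z|.$$

Let $G$ be the event that the $m\ell$-neighborhood of $U$ lies in a single block $Q$ and contains no Poisson point left unmatched by $\tau$. The unmatched points have intensity at most $T^{-m}$. Hence $P(G)\to1$ as $T\to\infty$ with $R$ and $\ell$ fixed.

On $G$, consider the graph $\sigma_U\oplus\sigma_Q$, and let $u$ be the point left unmatched by $\sigma_U$, if there is one. The ends of the paths in this graph are $u$ and points outside $U$. A component is *small* if it lies in the interior of one boundary cell and does not contain $u$. Otherwise it is *large*.

An edge $e$ of $\sigma_Q$ is *exceptional for the cell $Z$* if it meets $Z\cap\partial U$ and at least one of the following holds:

- (i) $e$ is not contained in the interior of $Z$;
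- (ii) $e$ has an endpoint outside $U$ and belongs to a large component.

Let $n_Z$ be the number of these edges.

**Lemma 8.** $E\big[\mathbf 1_G\sum_Zn_Z\big]\le c\epsilon^2R^{m-1}$.

*Proof.* Put $r=\sqrt\ell$. For each exceptional pair $(e,Z)$, choose a point $y\in e\cap Z\cap\partial U$.

First count the pairs for which $y$ is within $3r$ of $\partial Z$. Cover $\partial U$ by $cR^{m-1}$ unit balls. Each meets at most $2^m$ cells and, on average, at most $c$ edges of $\tau$. Independently of $\tau$, it comes within $3r$ of a cell wall with probability at most $cr/\ell$. These pairs contribute at most $cR^{m-1}r/\ell$.

For the other pairs, cover $\partial U$ by $c(R/r)^{m-1}$ balls $B(x,r)$. If $y\in B(x,r)$, the closed ball of radius $2r$ about $x$ lies in the interior of $Z$. In case (i), $e$ has length at least $r$, so there are at most $c_0$ such edges for each $x$. In case (ii), $e$ is an end edge of its component. That component either contains $u$ or contains a crossing of the shell about $x$. So there are at most $2N(x,r)+1$ such edges.

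Apply Theorem 2 to $A=U$ and $B=Q$, conditionally on the blocks. The total is at most

$$cR^{m-1}\big(r/\ell+r^{1-m}+(\log r)^{-1/(8m+8)}\big)\le c\epsilon^2R^{m-1}.\qquad\square$$

**Lemma 9.** *On $G$, almost surely,*

$$-\Delta_{c\epsilon}(U)\le\Sigma-L(\mathcal P\cap U)\le\Delta_\epsilon(Q)+\frac c\epsilon\sum_Zn_Z.$$

*Proof.* For the first inequality, combine the minimizing matchings of the boundary cells with $\tau\cap Z$ for the cells $Z\subset U$. This chain has length $\Sigma$. Since $\bigoplus_Z(Y(Z)\cap U)=\mathcal P\cap U$, its end set is $(\mathcal P\cap U)\oplus D$ for some $D\subset\partial U$. There are at most $c(R/\ell)^{m-1}$ boundary cells, so $\#D\le c\epsilon R^{m-1}$.

By (2), $L((\mathcal P\cap U)\oplus D)\le\Sigma$. If $D$ is odd, add one more point of $\partial U$ to it; by (3), the inequality remains true. The definition of $\Delta_{c\epsilon}$ now gives the claim.

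For the second inequality, construct a chain $\rho_Z$ in each cell from $\tau\cap Z$ by two operations.

1. On every small component in $Z$, remove the edges of $\sigma_Q$ and insert those of $\sigma_U$.
2. For every other edge $e$ of $\tau$, replace $e\cap Z$ by the convex hull of $e\cap Z\cap\bar U$, which may be empty.

If $Z\subset U$, then $\rho_Z=\tau\cap Z$. In a boundary cell, the first operation removes from the end set exactly the ends of the small paths, and these lie outside $U$. The second keeps every endpoint in $U$. An endpoint outside $U$ either disappears with its segment or is replaced by a point of $\partial U\cap Z$. In the latter case the old endpoint lay on $\partial Z$ or was an endpoint of $e$, so $e$ is exceptional for $Z$. Therefore

$$\operatorname{end}\rho_Z=(Y(Z)\cap U)\oplus D_Z,\qquad D_Z\subset\partial U\cap Z,\qquad\#D_Z\le2n_Z.$$

If $2n_Z\le k$, this gives $\Lambda(Z,U)\le|\rho_Z|$. Otherwise add a minimal matching of $D_Z$, which leaves at most one of its points unmatched. By Lemma 1(b), the extra cost is at most $c(\ell^{m-1}+n_Z)\le cn_Z/\epsilon$. Thus

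$$\Sigma\le\sum_Z|\rho_Z|+\frac c\epsilon\sum_Zn_Z.\tag{11}$$

Let $F$ be the chain formed from the large components as follows. Take their $\sigma_U$-edges, of total length $f_U$. For each of their $\sigma_Q$-edges $e$, take the convex hull of $e\cap\bar U$, and let $f_Q$ be the total length of these pieces. On the small components and on the edges common to both matchings, the chains $\rho_Z$ use only pieces of $\sigma_U$. On the large components they use only parts of the pieces just selected. Hence

$$\sum_Z|\rho_Z|\le L(\mathcal P\cap U)-f_U+f_Q.\tag{12}$$

Apart from $u$, every point of $\operatorname{end}F$ lies on $\partial U$, on an edge that is exceptional for a cell containing that point. There are at most $2\sum_Zn_Z$ such points. Lemma 3 for $\sigma_Q$, followed by (9), gives

$$f_Q-f_U\le L(\mathcal P\cap Q)-L((\mathcal P\cap Q)\oplus\operatorname{end}F)\le\Delta_\epsilon(Q)+\frac c\epsilon\sum_Zn_Z.$$

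Combine this with (11) and (12). □

## 5 PROOF OF THEOREM 1

### 5.1 Poisson Samples

Define

$$g(R)=R^{1-m}\big(E\,L(\mathcal P\cap R\mathcal C)-\beta_mR^m\lambda(\mathcal C)\big).$$

For each large $\ell$, choose a limit point $\bar\gamma_\ell$ of $\gamma_{\ell,T}$ as $T\to\infty$. This choice does not involve $\mathcal C$.

Fix $R$ and $\ell$, take expectations in Lemma 9, and let $T\to\infty$ along the chosen subsequence. The contribution of the complement of $G$ vanishes, because $\Sigma$ and $L(\mathcal P\cap U)$ have second moments bounded uniformly in $T$. The block $Q$ is independent of $\mathcal P$, so Lemma 5 applies to $\Delta_\epsilon(Q)$. Using (10) and Lemmas 7 and 8, and then letting $R\to\infty$, we obtain

$$\limsup_{R\to\infty}\big|g(R)-\bar\gamma_\ell\,S(\partial\mathcal C)\big|\le\omega(c\epsilon)+\omega(\epsilon)+c\epsilon.$$

As $\ell\to\infty$, we have $\epsilon\to0$, and the right side tends to zero. It follows that $g(R)$ has a finite limit and that $\bar\gamma_\ell S(\partial\mathcal C)$ converges to it. With $\gamma_m=\lim_\ell\bar\gamma_\ell$, this says

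$$E\,L(\mathcal P\cap R\mathcal C)=\beta_m\lambda(\mathcal C)R^m+\gamma_mS(\partial\mathcal C)R^{m-1}+o(R^{m-1}).\tag{13}$$

Taking $R=(M/\lambda(\mathcal C))^{1/m}$ and dividing all lengths by $R$ gives (6) for Poisson samples.

### 5.2 Positivity of the Constant

Take $\mathcal C=(-1,1)\times(0,1)^{m-1}$, and let $U_+$ and $U_-$ be the two cubes into which the wall $\{x_1=0\}$ divides $U$. Put $n=c_0+3$. Choose at least $R^{m-1}/c$ disjoint balls $B(y,3n)\subset U$ with centers on the wall.

For one such ball, put $y_i=y+ie_2$ for $1\le i\le n$. With a probability $p>0$ depending only on $m$, the set $\mathcal P\cap U_+\cap B(y,3n)$ consists of exactly $n$ points, one in each $B(y_i,1/10)$. These points lie in $B(y,n+1)$, and an edge from one of them to any other point of $\mathcal P\cap U_+$ has length at least $n+1$. By Lemma 4, at most $c_0$ of them have such an edge. At most one is unmatched. So $\sigma_{U_+}$ matches two of them to each other.

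Hence there are fixed $i\ne j$ such that, with probability at least $p/n^2$, $\sigma_{U_+}$ has an edge from $B(y_i,1/10)$ to $B(y_j,1/10)$. By reflection and independence, both $\sigma_{U_+}$ and $\sigma_{U_-}$ have such an edge with probability at least $p^2/n^4$. In that case, replace these two edges, each of length at least $4/5$, by two edges across the wall, each of length at most $1/5$. The gain exceeds one.

Do this in every ball where it is possible. The resulting matching leaves at most two points of $\mathcal P\cap U$ uncovered. Therefore

$$E\,L(\mathcal P\cap U)\le2E\,L(\mathcal P\cap U_+)-R^{m-1}/c+E[\Delta_0(U)].$$

The last term is $o(R^{m-1})$ by Lemma 5. The surface area of $\mathcal C$ is twice that of the unit cube, minus $2$. Substituting (13) on both sides gives $2\gamma_m\ge1/c>0$.

### 5.3 Samples of Fixed Size

By scaling, assume $\lambda(\mathcal C)=1$. Write $a_n=E[L_n]$ and $v_n=\operatorname{Var}L_n$, and let $\nu_t$ be an independent Poisson variable with mean $t$. Section 5.1 gives the expansion of $E[a_{\nu_t}]$, and Lemma 6 gives $E[v_{\nu_t}]\le ct^{1-2/m}$. Since $P(\nu_n=j)\ge1/(c\sqrt n)$ for $n\le j\le n+\sqrt n$,

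$$\sum_{n\le j\le n+\sqrt n}v_j\le cn^{3/2-2/m}.\tag{14}$$

Let $\Xi_n$ be the number of pairs among $X_1,\dots,X_n$ at distance at most $n^{-1/m}$. Counting pairs and triples gives $E[\Xi_n]\ge n/c$ and $\operatorname{Var}\Xi_n\le cn$ for large $n$. By exchangeability,

$$\frac{E[L_n\Xi_n]}{E[\Xi_n]}=E\big[L_n\,\big|\,\|X_{n-1}-X_n\|\le n^{-1/m}\big].$$

By (4), the right side is within $n^{-1/m}$ of $a_{n-2}$. By the Cauchy–Schwarz inequality, the left side is within $c\sqrt{v_n/n}$ of $a_n$. Thus

$$|a_n-a_{n-2}|\le n^{-1/m}+c\sqrt{v_n/n}.$$

Summing these bounds and using (14), we find that for even $h$ with $0\le h\le\sqrt n$,

$$|a_{n+h}-a_n|\le cn^{1/2-1/m}\big(h/\sqrt n\big)^{1/2}.\tag{15}$$

Moreover, $|a_{n+1}-a_n|\le\operatorname{diam}\mathcal C$ by (4).

*The case $m\ge3$.* Iterating (15) gives

$$|a_j-a_M|\le cM^{1/2-1/m}\big(1+|j-M|/\sqrt M\big)\qquad\text{for }|j-M|\le M/2.$$

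For the other $j$, use $|a_j-a_M|\le c|j-M|$ and the exponential tail of the Poisson law. It follows that

$$|E[a_{\nu_M}]-a_M|=O(M^{1/2-1/m})=o(M^{1-2/m}),$$

which proves (6).

*The case $m=2$.* Put $d_n=|a_{n+1}-a_n|$ for even $n\ge0$, and $d_n=0$ otherwise. For even $n$, (3) shows that $L_{n+1}=L(\{X_1,\dots,X_n\}\oplus D)$ for an even set $D\subset\mathcal C$ of at most two points. With $R=\sqrt t$, Lemma 5 therefore gives

$$E[d_{\nu_t}]\le R^{-1}E[\Delta_0(U)]\to0.$$

Also $E[d_{\nu_t-1}]\to0$, since $(d_n)$ is bounded and the total variation distance between $\nu_t$ and $\nu_t-1$ tends to zero.

Fix $i\in\{0,1\}$ and define

$$b_n=a_{2\lfloor n/2\rfloor+i}-\beta_2\sqrt n.$$

Then $b_n$ differs from $a_n-\beta_2\sqrt n$ by at most $d_n+d_{n-1}$. Since $E\sqrt{\nu_t}=\sqrt t+o(1)$, the Poisson expansion gives $E[b_{\nu_t}]\to\gamma_2S(\partial\mathcal C)$. By (15), $b_{n+h}-b_n\to0$ whenever $n\to\infty$ and $0\le h=o(\sqrt n)$.

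We use Schmidt's Tauberian theorem for Borel summability [10, Chapter VI]. It states that if $e^{-t}\sum_nb_nt^n/n!\to b$ as $t\to\infty$, and $b_{n+h}-b_n\to0$ whenever $n\to\infty$ and $0\le h=o(\sqrt n)$, then $b_n\to b$. Thus $b_n\to\gamma_2S(\partial\mathcal C)$. Taking $i=0$ and $i=1$ proves (6) along even and odd $M$, respectively. □

## References

[1] M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Communications in Mathematical Physics*, 130:489–528, 1990.

[2] K. S. Alexander. Rates of convergence of means for distance-minimizing subadditive Euclidean functionals. *Annals of Applied Probability*, 4(3):902–922, 1994.

[3] J. Beardwood, J. H. Halton, and J. M. Hammersley. The shortest path through many points. *Proceedings of the Cambridge Philosophical Society*, 55:299–327, 1959.

[4] S. Feng. Variance bounds for minimum perfect matching problem by random walk on multinomial distribution. arXiv:2610.14337, 2026.

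[5] S. Ghosh and Y. Peres. Rigidity and tolerance in point processes: Gaussian zeros and Ginibre eigenvalues. *Duke Mathematical Journal*, 166:1789–1858, 2017.

[6] J. Houdayer, J. H. Boutet de Monvel, and O. C. Martin. Comparing mean field and Euclidean matching problems. *European Physical Journal B*, 6:383–393, 1998.

[7] R. Hunt, B. Muckenhoupt, and R. Wheeden. Weighted norm inequalities for the conjugate function and Hilbert transform. *Transactions of the American Mathematical Society*, 176:227–251, 1973.

[8] P. Jaillet. Rate of convergence for the Euclidean minimum spanning tree limit law. *Operations Research Letters*, 14:73–78, 1993.

[9] Y. Koo and S. Lee. Rates of convergence of means of Euclidean functionals. *Journal of Theoretical Probability*, 20:821–841, 2007.

[10] J. Korevaar. *Tauberian Theory: A Century of Developments*. Springer, 2004.

[11] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

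[12] E. Liitiäinen, F. Corona, and A. Lendasse. A boundary corrected expansion of the moments of nearest neighbor distributions. Report TKK-ICS-R9, Helsinki University of Technology, 2008.

[13] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[14] C. M. Newman and D. L. Stein. Multiple states and thermodynamic limits in short-ranged Ising spin-glass models. *Physical Review B*, 46:973–982, 1992.

[15] C. M. Newman and D. L. Stein. Are there incongruent ground states in 2D Edwards–Anderson spin glasses? *Communications in Mathematical Physics*, 224:205–218, 2001.

[16] C. H. Papadimitriou. The probabilistic analysis of matching heuristics. In *Proceedings of the 15th Allerton Conference on Communication, Control and Computing*, pages 368–378, 1978.

[17] C. Redmond and J. E. Yukich. Limit theorems and rates of convergence for Euclidean functionals. *Annals of Applied Probability*, 4(4):1057–1073, 1994.

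[18] W. T. Rhee. Boundary effects in the traveling salesperson problem. *Operations Research Letters*, 16:19–25, 1994.

[19] M. Sekanina. On an ordering of the set of vertices of a connected graph. *Publications of the Faculty of Science, University of Brno*, 412:137–142, 1960.

[20] Z.-Y. Su. A boundary comparison method for Gaussian fluctuations in planar Euclidean optimization. arXiv:2611.31241, 2026.

[21] J. E. Yukich. *Probability Theory of Classical Euclidean Optimization Problems*, volume 1675 of *Lecture Notes in Mathematics*. Springer, 1998.
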